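# Instance-Optimal Operator Norm Bounds for Sketched Regression and Its Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched regression replaces the least squares solution $X=A^\dagger B$, where $A$ is $n\times d$, by $X_S=(SA)^\dagger SB$, where $S$ has $m\ll n$ rows. To analyze automatic differentiation (AD) of this computation, Liao, Pearlmutter, Potluru and Woodruff bounded the operator norm of $X_S$ using $\tilde O(d/\epsilon^2)$ rows. We determine the best possible operator norm error and attain it with a fast oblivious sketch. Fix $\eta>0$, and let $m/d$ be bounded away from one. Our sketch is applied in $n\,\mathrm{polylog}(n/\delta)$ time per column. On every input, with probability $1-3\delta$, its error is within a factor $1+\eta$ of the least error that any $m$-row sketch and any decoder can guarantee with probability $1-\delta$. This holds even if the competitor knows the Gram matrices of $A$ and of the residual $R=B-AX$. In particular, $O(d+(k+\log(1/\delta))/\epsilon^2)$ rows give $\|X_S-X\|\le\epsilon\|A^\dagger\|\|R\|$, where $k$ bounds the stable ranks of $A^\dagger$ and $R$. The same sketch nearly attains the least possible mean squared error for forward and reverse mode derivatives.

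## 1 Introduction

A linear least squares (LLS) solver is often one step of a larger differentiable program. If the solver is accelerated by sketching, then the sketch perturbs both its output and the derivatives that pass through it. Liao et al. (2020) began the study of these perturbations, and their main result is an operator norm bound for sketched regression with many right-hand sides. We ask how small this operator norm error can be, and whether a fast sketch can reach the minimum. We first recall the setting, then answer both questions, and finally return to derivatives.

### 1.1 Linear Regression

Let $A\in\mathbb R^{n\times d}$ have full column rank and let $B\in\mathbb R^{n\times d'}$. The least squares solution and its residual are
$$X=A^\dagger B,\qquad R=B-AX.$$
For a single right-hand side we write $y=\mathrm{LLS}(A,b)$. Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The stable rank of $M$ is $\|M\|_F^2/\|M\|^2$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

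### 1.2 Sketched Linear Least Squares Regression

An oblivious sketch is a random $S\in\mathbb R^{m\times n}$ drawn independently of the data. It gives the estimate $X_S=(SA)^\dagger SB$. For $d'=d$ and a subsampled randomized Hadamard transform (SRHT) with $\tilde O(d/\epsilon^2)$ rows, Lemma 2 of Liao et al. (2020) states that with high probability
$$\|X_S\|\le\|X\|+\frac{\epsilon}{\sigma_{\min}(A)}\sqrt{(1+d/k)(\|B\|^2+\|B\|_F^2/k)}.\tag{1}$$
Here $k$ is the stable rank parameter in the approximate matrix product theorem of Cohen et al. (2016). Fast subspace embeddings of optimal dimension (Chenakkod et al., 2024; Heidary, 2026; Yang, 2026) remove the logarithms from the row count, leaving $O(d/\epsilon^2)$.

The bound (1) charges all $d$ directions at the rate of the worst one, $1/\sigma_{\min}(A)$. If only a few directions are that sensitive, one would like to pay $1/\epsilon^2$ only for those.

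Embedding properties alone cannot give this. Consider a block diagonal sketch with two independent, normalized Gaussian blocks of $m/2\ge d$ rows each. It is a subspace embedding of optimal size in every dimension. Suppose the first block acts on $e_1,\dots,e_d$ and the second on $e_n$, and take
$$A=\big[\sqrt d\,e_1,\dots,\sqrt d\,e_{d-1},\ (e_d+e_n)/\sqrt2\big],\qquad B=(e_d-e_n)/\sqrt2 .$$
Then $X=0$, $\|A^\dagger\|=\|R\|=1$, and both stable ranks are at most 2. The last coordinate of $X_S$ is $(\chi_1-\chi_2)/(\chi_1+\chi_2)$, where $\chi_1,\chi_2$ are independent chi-squared variables with $m/2-d+1$ and $m/2$ degrees of freedom. This ratio has mean $-(d-1)/(m-d+1)$ and standard deviation $O(m^{-1/2})$. So with $O(d)$ rows the error is constant, whereas our sketch achieves $O(d^{-1/2})$.

### 1.3 Algorithmic Differentiation

Forward mode AD applies a Jacobian to a perturbation, and reverse mode applies its transpose to a sensitivity. Suppose $A$ is fixed and $b$ depends on upstream parameters with Jacobian $B$. Then $X$ and $X_S$ are the Jacobians of the exact and sketched solvers. Thus $\|X_S-X\|$ is the worst error of either mode over all unit inputs. When $A$ also varies, further terms appear, which we treat in Sections 3–5.

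### 1.4 Our Contributions

We analyze a sketch made of random plane rotations, and we:

- prove that its operator norm error is within a factor $1+\eta$ of the optimum over all sketches and all decoders, separately for each value of $A^{\mathrm T}A$ and $R^{\mathrm T}R$ (Theorem 3). The failure probability grows by at most a factor of three.
- replace the factor $d/\sigma_{\min}(A)^2$ implicit in (1) by $\|A^\dagger\|_F^2$, while reducing the number of rows to $O(d+(k+\log(1/\delta))/\epsilon^2)$ (Corollary 4). For bounded stable ranks and $\epsilon=d^{-1/2}$, this is $O(d)$ rows in place of $O(d^2)$.
- compute the variance of the derivatives of Gaussian sketched regression exactly, identify the sketch with the least mean squared error, and match it with the fast sketch (Lemmas 11–13).

## 2 Main Results

Fix $0<\delta\le1/4$ and put
$$u=\sqrt{2\log(2/\delta)},\qquad\lambda=\log(d/\delta),\qquad\theta=1-\sqrt{d/m},\qquad a=\theta^2/1800 .$$
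We assume, for a sufficiently large absolute constant $C_0$, that
$$\sqrt m\ge\sqrt d+C_0u,\qquad m\le n/2.\tag{2}$$
In particular $n$ is large and $2/a\le n$.

Let $P$ select the first $m$ coordinates. The *Haar sketch* is $H=\sqrt{n/m}\,PO$, with $O$ uniform on $SO(n)$. Its law is invariant under orthogonal multiplication on either side.

**Definition 1.** *Let $s\ge1$ be an integer, let $J=2\lceil5s\log(n)/a\rceil$ and $t=\lceil10nJ\log n\rceil$, and let $c_0$ be the constant in (F2) below. If $J\le c_0m$, the rotation sketch of order $s$ is*
$$S=\sqrt{n/m}\,P\,g_t\cdots g_1,$$
*where the $g_i$ are independent rotations by a uniform angle in a uniformly chosen coordinate plane. If $J>c_0m$, the rotation sketch is $H$.*

In both cases $S$ and $S^{\mathrm T}$ can be applied to a vector in $O(s\theta^{-2}n\log^2n)$ arithmetic operations. In the second case this is because $m=O(J)$.

We allow a fixed matrix $L$ with $d$ columns to weight the error. The setting of (1) is $L=I$. To exclude trivial cases, assume $L\ne0$ and $R\ne0$.

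**Definition 2.** *A scheme is a random $m\times n$ matrix $S'$ together with a possibly randomized decoder. On input $(A',B')$, the decoder returns an estimate $\hat X$ from $(S',S'A',S'B')$. Let $\mathrm{OPT}_\delta$ be the infimum of those $\tau$ for which some scheme satisfies $\Pr[\|L(\hat X-X_0)\|\le\tau]\ge1-\delta$ on every input*
$$(A',B')=\big(OA,\ O(AX_0+R)\big),\qquad O\in O(n),\quad X_0\in\mathbb R^{d\times d'}.\tag{3}$$

The inputs (3) are exactly those that share $A^{\mathrm T}A$ and $R^{\mathrm T}R$ with $(A,B)$, and $X_0$ is their solution. A scheme may be tailored to these Gram matrices and to $L$, and its running time is unrestricted.

**Theorem 3.** *Assume (2), let $S$ be the rotation sketch of order $s$, and fix any $A,B,L$. Put*
$$\Phi=\|LA^\dagger\|_F\|R\|+\|LA^\dagger\|\|R\|_F+u\|LA^\dagger\|\|R\|.$$

*(a) The optimal error satisfies*
$$\frac{c\,\Phi}{\sqrt m}\le\mathrm{OPT}_\delta\le\frac{\Phi}{\sqrt m-\sqrt d-u}.$$

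*(b) If $s\ge C\lambda$, then with probability at least $1-\delta$,*
$$\|L(X_S-X)\|\le C\theta^{-2}\,\Phi/\sqrt m .$$

*(c) If $0<\eta\le1$ and $s\ge C(\lambda/(\eta\theta^2))^6$, then with probability at least $1-3\delta$,*
$$\|L(X_S-X)\|\le(1+\eta)\,\mathrm{OPT}_\delta .$$

**Corollary 4.** *For $k\ge1$ and $0<\epsilon\le1$, there is an oblivious sketch with $O(d+(k+\log(1/\delta))/\epsilon^2)$ rows such that, for every $A,B$, with probability at least $1-\delta$,*
$$\|X_S-X\|\le\epsilon\sqrt{\big(\|A^\dagger\|^2+\|A^\dagger\|_F^2/k\big)\big(\|R\|^2+\|R\|_F^2/k\big)}.\tag{4}$$
*It costs $O(n\log^2n\,\log(d/\delta))$ operations per column. If $d'\le d$, the cost can be made $O(n\log n)+\tilde O(d/\epsilon^2)$.*

Inequality (4) implies (1), because $\|A^\dagger\|_F^2\le d/\sigma_{\min}(A)^2$ and $R$ is a projection of $B$. When $k$ is the larger of the two stable ranks, part (a) shows that no scheme in the range (2) achieves (4) with a smaller order of rows.

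The proof first shows that no scheme beats the Haar sketch. We then transfer expectations of rational functions from $H$ to $S$, and apply this to rational functions that detect a large singular value. We use three known facts. The letter $G$ always denotes a matrix of independent standard normal entries.

- **(F1)** If $G$ is $m\times d$, each of the events $\sigma_{\min}(G)\le\sqrt m-\sqrt d-x$ and $\|G\|\ge\sqrt m+\sqrt d+x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). For fixed $M,M'$, we have $\mathbb E\|MGM'\|\le\|M\|_F\|M'\|+\|M\|\|M'\|_F$. Moreover, $\|MGM'\|$ exceeds its mean by more than $x\|M\|\|M'\|$ with probability at most $e^{-x^2/2}$ (Halko et al., 2011, Section 10).
- **(F2)** There is an absolute $c_0\in(0,1]$ such that every $F$ that is 1-Lipschitz in Frobenius norm satisfies $\Pr[F(H)\ge\mathbb EF(H)+x]\le e^{-c_0mx^2}$. This is concentration on $SO(n)$ (Meckes, 2019, Theorem 5.17).
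- **(F3)** The walk $g_t\cdots g_1$ is Kac's walk. Its transition operator on $L^2(SO(n))$ is positive semidefinite, with spectral gap $(n+2)/(2n(n-1))\ge1/(2n)$ (Maslen, 2003; Carlen et al., 2003).

Write $A=UT$, where $U$ has orthonormal columns and $T$ is invertible, and complete $U$ to an orthogonal matrix $[U,U_\perp]$. Put $K=LT^{-1}$, which has the same nonzero singular values as $LA^\dagger$. For any sketch $S$ with $SU$ of full column rank, define
$$W=S^{\mathrm T}S,\qquad Q=(U^{\mathrm T}WU)^{-1},\qquad Z=QU^{\mathrm T}WU_\perp .$$
The weighted error is then
$$Y_S=L(X_S-X)=K(SU)^\dagger SR=KQU^{\mathrm T}WR.\tag{5}$$

### 2.1 The Optimal Error

**Lemma 5.** *Let $|\cdot|$ be a seminorm on $d\times d'$ matrices. If a scheme has $\Pr[|\hat X-X_0|>\tau]\le\beta$ on every input (3), then $\Pr[|X_H-X|>\tau]\le2\beta$.*

*Proof.* Draw $O$ uniformly from $O(n)$, and let $X_0$ have independent $N(0,\omega^2)$ entries. Factor $S'=\Sigma H_0$ with $\Sigma$ square and $H_0H_0^{\mathrm T}=(n/m)I$. Then $H=H_0O$ is a Haar sketch independent of the scheme's randomness. Given that randomness, the decoder's output is a function of $HA$ and $H(AX_0+R)$.

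Let $\Pi$ be the orthogonal projector onto the range of $HA$, and let $E=(HA)^\dagger HR=X_H-X$. Define
$$H'=(2\Pi-I)\,H\,(2UU^{\mathrm T}-I),\qquad X_0'=X_0+2E .$$
Then $H'A=HA$ and $H'R=HR-2HAE$. Hence $(H,X_0)$ and $(H',X_0')$ present the same data to the decoder. If $|E|>\tau$, its output is more than $\tau$ away from at least one of $X_0$ and $X_0'$.

We claim that $H'$ is a Haar sketch. The map $H\mapsto(2\Pi-I)H$ preserves the row space and commutes with left multiplication by $O(m)$. A left-invariant law on matrices with $HH^{\mathrm T}=(n/m)I$ is determined by the law of the row space. So this map preserves the Haar law, as does the fixed reflection on the right.

Given $H$, the total variation distance between the laws of $X_0+2E$ and $X_0$ tends to zero as $\omega\to\infty$. By dominated convergence, so does the distance between the laws of $(H',X_0')$ and $(H,X_0)$. Therefore $\Pr[|E|>\tau]\le2\beta+o(1)$. □

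Letting $\tau$ decrease to $\mathrm{OPT}_\delta$ gives
$$\Pr[\|Y_H\|>\mathrm{OPT}_\delta]\le2\delta.\tag{6}$$

*Proof of Theorem 3(a).* For the upper bound, use a Gaussian sketch and return the sketched solution. On every input (3), the weighted error has the law of $K(GU)^\dagger GR$, and $GU$ is independent of $GR$. By (F1), $\|(GU)^\dagger\|\le(\sqrt m-\sqrt d-u)^{-1}$ with probability at least $1-\delta/2$. Condition on $GU$ and apply (F1) with $M=K(GU)^\dagger$, $M'=R$ and $x=u$.

For the lower bound, consider $Z$ for the Haar sketch. Its law is orthogonally invariant on both sides. Since $(HU)^\dagger H[U,U_\perp]=[I,Z]$, we have
$$I+ZZ^{\mathrm T}=(n/m)\,Q.\tag{7}$$
As $Q_{11}\ge\|HUe_1\|^{-2}$, the squared length of the first row of $Z$ is at least $(n/m)\|HUe_1\|^{-2}-1$. This quantity is a ratio of independent chi-squared variables with $n-m$ and $m$ degrees of freedom.

The direction of the row is independent of its length, and can be written as $g/\|g\|$ for a standard normal vector $g$. With probability at least $0.95$, independently of $g_1$, the row has length at least $c\sqrt{n/m}$ and $\sum_{l\ge2}g_l^2\le Cn$. All entries of $Z$ have the same law, so
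$$\Pr\big[|Z_{il}|\ge cx/\sqrt m\big]\ge0.95\,\Pr[|g_1|\ge x]\qquad(0<x\le\sqrt n).\tag{8}$$

Let $k_i$ and $r_l$ be the singular values of $K$ and $R$, in decreasing order and padded with zeros. By invariance, $\|Y_H\|^2$ has the law of $\|\mathrm{diag}(k_i)\,Z\,\mathrm{diag}(r_l)\|^2$. This is at least each of
$$r_1^2\sum_ik_i^2Z_{i1}^2,\qquad k_1^2\sum_lr_l^2Z_{1l}^2,\qquad k_1^2r_1^2Z_{11}^2 .$$

With $x=0.1$, each entry fails the inequality in (8) with probability less than $1/5$. By Markov's inequality, in either of the two sums the failing entries carry at most half of the weight with probability at least $3/5$. So the first quantity is at least $c\|K\|_F^2\|R\|^2/m$ with probability greater than $2\delta$. The same holds for the second with $c\|K\|^2\|R\|_F^2/m$.

Taking $x$ to be a small constant times $u$, the third quantity is at least $cu^2\|K\|^2\|R\|^2/m$ with probability greater than $4e^{-u^2/2}=2\delta$. By (6), each of these three values is at most $\mathrm{OPT}_\delta^2$. □

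### 2.2 From the Haar Sketch to the Rotation Sketch

Define $\Delta=I-U^{\mathrm T}WU/25$, and let $\mathcal G$ be the set of sketches with $\|\Delta\|\le1-a$. On $\mathcal G$ we have $U^{\mathrm T}WU\succeq25aI$, and so $\|(SU)^\dagger\|\le9/\theta$. We write $\mathbb E_H$ and $\mathbb E_S$ for expectation under the Haar and rotation sketches. Any expression multiplied by $1_{\mathcal G}$ is zero outside $\mathcal G$.

**Lemma 6.** *For every fixed $M$, we have $\mathbb E\|HM\|\le2(\|M\|+\|M\|_F/\sqrt m)$. Also $\Pr[H\notin\mathcal G]\le\delta/16$. If $J\le c_0m$, then $\mathbb E_H\|\Delta\|^J\le5(1-2a)^J$.*

*Proof.* The polar decomposition of an $m\times n$ Gaussian matrix is $G=\sqrt m\,(GG^{\mathrm T}/n)^{1/2}H$, with independent factors. We have $\sqrt x\ge(3x-x^2)/2$ for $x\ge0$, and $\mathbb E(GG^{\mathrm T}/n)^2=\frac{n+m+1}nI\preceq2I$. Hence $\mathbb E(GG^{\mathrm T}/n)^{1/2}=\gamma I$ with $\gamma\ge1/2$. Jensen's inequality gives $\mathbb E\|HM\|\le2\,\mathbb E\|GM\|/\sqrt m$, and (F1) proves the first claim.

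Next, $HU$ has the law of $\sqrt{n/m}\,PG(G^{\mathrm T}G)^{-1/2}$, now with $G$ of size $n\times d$. By (F1), outside an event of probability $2e^{-\theta^2m/8}$ we have $\sigma_{\min}(PG)\ge\theta\sqrt m/2$ and $\|G\|\le3\sqrt n$. These give $\sigma_{\min}(HU)\ge\theta/6$. Since $\mathbb E\|HU\|\le4$, (F2) gives
$$\Pr[\|HU\|>5+x]\le e^{-c_0m(1+2x)}\qquad(x\ge0).$$
If all singular values of $HU$ lie in $[\theta/6,5]$, then $\|\Delta\|\le1-2a$. Together with (2), this proves the second claim.

In all cases $\|\Delta\|\le\exp((\|HU\|-5)_+)$. Integrating the tail bound, for $J\le c_0m$ we obtain
$$\mathbb E_H\|\Delta\|^J\le(1-2a)^J+2e^{-\theta^2m/8}+2e^{-c_0m}.$$
Both exponentials are at most $e^{-4aJ}\le(1-2a)^J$. □

For a polynomial $f$, let $[f]$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 7.** *Let $f$ be a real polynomial of degree at most $s$ in the entries of $W$ and $Q$. For the rotation sketch of order $s$,*
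$$\big|\mathbb E_S(f1_{\mathcal G})-\mathbb E_H(f1_{\mathcal G})\big|\le n^{-s}[f].$$

*Proof.* We may assume $J\le c_0m$ and $[f]=1$.

By (F3) and the Peter–Weyl theorem, $\|\mathbb E\pi(g_1)\|\le1-1/(2n)$ for every nontrivial irreducible unitary representation $\pi$ of $SO(n)$. Decomposing the $l$-th tensor power into irreducibles gives, for every $l$ and uniform $O$,
$$\big\|\mathbb E(g_t\cdots g_1)^{\otimes l}-\mathbb EO^{\otimes l}\big\|\le e^{-t/(2n)}\le n^{-5J}.$$
The entries of these tensor powers are the monomials of degree $l$. So any polynomial $p$ in the entries of the underlying rotation satisfies
$$|\mathbb E_Sp-\mathbb E_Hp|\le n^{-5J}[p]_O,\tag{9}$$
where $[p]_O$ is the coefficient norm in those variables.

We now approximate $f1_{\mathcal G}$ by a polynomial, with an error that is itself bounded by a polynomial. Put $Q(z)=(I-z\Delta)^{-1}/25$, so that $Q(1)=Q$ on $\mathcal G$. Expand in powers of $z$ and define
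$$f(W,Q(z))=\sum_{j\ge0}z^jf_j(W),\qquad p=\sum_{j<J}f_j,\qquad h=\frac{\mathrm{tr}\,\Delta^J}{(1-a)^J}.$$
Let $x=\|\Delta\|/(1-a)$. Since $J$ is even, $x^J\le h$.

On the circle $|z|=(1-a/2)/\|\Delta\|$, both $\|W\|$ and $\|Q(z)\|$ are at most $n$. Cauchy's estimate gives $|f_j|\le n^s(1-a/2)^jx^j$, which is also immediate when $\Delta=0$. On $\mathcal G$ we have $x\le1$, and we sum this bound over $j\ge J$. Outside $\mathcal G$ we have $x>1$, and we sum it over $j<J$. In both cases
$$|f1_{\mathcal G}-p|\le(2/a)\,n^sx^J\le n^{s+1}h.\tag{10}$$

The entries of $W$, $\Delta$ and $\Delta^j$ have $[\cdot]_O$ at most $n$, $n^2$ and $n^{3j}$, respectively. Thus $[f_j]_O$ is at most the coefficient of $z^j$ in $n^s(1-n^3z)^{-s}$, which is at most $(2n)^s(2n^3)^j$. It follows that $[p]_O\le n^{2s+4J}$. Similarly $[h]_O\le n^{4J}$.

Lemma 6 gives $\mathbb E_Hh\le5de^{-aJ}\le5n^{1-10s}$. Since $J\ge10s$, (9) shows that $\mathbb E_Sh$, $\mathbb E_Hh$ and $|\mathbb E_Sp-\mathbb E_Hp|$ are all at most $n^{-8s}$. By (10), the difference to be bounded is at most $(2n^{s+1}+1)n^{-8s}\le n^{-s}$. □

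Taking $f=1$ and $s\ge C\lambda$, we get
$$\Pr[S\notin\mathcal G]\le\delta/8.\tag{11}$$

### 2.3 The Bound up to a Constant

Put
$$\mu=\frac{\Phi}{\theta^2\sqrt m},\qquad\sigma=\frac{\|K\|\,(\|R\|+\|R\|_F/\sqrt m)}{\theta^2\sqrt m}\le\mu .$$

**Lemma 8.** *Let $\mathcal Y$ be a closed set with $\Pr[Y_H\in\mathcal Y]\ge1/2$, and let $D$ be the Frobenius distance from $Y_H$ to $\mathcal Y$. Then $\|D1_{\mathcal G}\|_{L^q}\le C\sigma\sqrt q$ for all $q\ge1$.*

*Proof.* Let $\mathcal A$ be the set of $S'\in\mathcal G$ with $Y_{S'}\in\mathcal Y$ and $\|S'R\|\le16(\|R\|+\|R\|_F/\sqrt m)$. By Lemma 6 and Markov's inequality, $\Pr[H\in\mathcal A]\ge1/4$.

Matrices $M,M'$ of full column rank satisfy
$$M^\dagger-M'^\dagger=-M^\dagger(M-M')M'^\dagger+(M^{\mathrm T}M)^{-1}(M-M')^{\mathrm T}(I-M'M'^\dagger).$$
Hence $\|(HU)^\dagger-(S'U)^\dagger\|_F\le C\theta^{-2}\|H-S'\|_F$ for $H\in\mathcal G$ and $S'\in\mathcal A$. For such a pair,
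$$\begin{aligned}\|Y_H-Y_{S'}\|_F&\le\|K\|\Big(\|(HU)^\dagger-(S'U)^\dagger\|_F\|S'R\|+\|(HU)^\dagger\|\|H-S'\|_F\|R\|\Big)\\&\le C\sigma\sqrt m\,\|H-S'\|_F .\end{aligned}$$
The distance from $H$ to $\mathcal A$ is 1-Lipschitz and vanishes with probability at least $1/4$. Applying (F2) to its negative bounds its mean by $C/\sqrt m$. A second application bounds its $L^q$ norm by $C\sqrt{q/m}$. □

The nonzero singular values of $Y=Y_S$ depend on $K$ and $R$ only through $K^{\mathrm T}K$ and $RR^{\mathrm T}$. In the proofs of (b) and (c) we may therefore take $K$ to be $d\times d$ and $R$ to be $n\times n$ in (5). By homogeneity we also take $\|K\|=\|R\|=1$. Then $\Phi\ge1$, and each entry of $Y$ is a quadratic polynomial in $(W,Q)$ with coefficient norm at most $n^4$.

*Proof of Theorem 3(b).* Let $\rho\le d$ be the stable rank of $K$, and let $q=\lceil\log(8\rho/\delta)\rceil$. Write $\|\cdot\|_{(2q)}$ for the Schatten norm of order $2q$.

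First consider a Gaussian sketch. With probability at least $7/8$ we have $\|(GU)^\dagger\|\le2/(\theta\sqrt m)$. Given such a $GU$, we have $\mathbb E\|Y_G\|\le2\mu$ and $\mathbb E\|Y_G\|_F\le2\sqrt\rho\,\mu$. Since $\|Y\|_{(2q)}\le\|Y\|_F^{1/q}\|Y\|^{1-1/q}$, Hölder's inequality bounds the conditional mean of $\|Y_G\|_{(2q)}$ by $4\mu$. Hence $\|Y_G\|_{(2q)}\le32\mu$ with probability at least $3/4$. By Lemma 5, $\|Y_H\|_{(2q)}\le32\mu$ with probability at least $1/2$.

Apply Lemma 8 to this Schatten ball. Because $q\le Cm$ and $\sqrt q\le C(\sqrt\rho+u)$, we have $\sigma\sqrt q\le C\mu$. So $f=\mathrm{tr}(YY^{\mathrm T})^q$ satisfies
$$\mathbb E_H(f1_{\mathcal G})\le\big(32\mu+C\sigma\sqrt q\big)^{2q}\le(C\mu)^{2q}.$$
The polynomial $f$ has degree $4q$ and $[f]\le n^{10q}$. If $s\ge11q$, Lemma 7 shows that passing to $S$ changes this expectation by at most $n^{-q}\le\mu^{2q}$. Markov's inequality and (11) now give
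$$\Pr[S\notin\mathcal G\ \text{ or }\ \|Y_S\|>C\mu]\le\delta/8+e^{-2q}\le\delta/4.\tag{12}$$
This proves (b). □

### 2.4 The Factor $1+\eta$

When the stable ranks are small, $\|Y_H\|$ does not concentrate, and Markov's inequality for a single moment need not locate its quantiles. We instead approximate the indicator of a large error. One polynomial counts the large singular values, and a second tests whether the count is positive. Both come from the following smoothing lemma.

**Lemma 9.** *Let $0<\alpha<\beta$ and $0<\gamma\le1/2$. There are $\Omega\le C\log(1/\gamma)/(\beta-\alpha)$ and $\phi:[0,\infty)\to[0,1]$ with the following properties. First, $\phi\le\gamma$ on $[0,\alpha^2]$ and $\phi\ge1-\gamma$ on $[\beta^2,\infty)$. Second, for each $j\ge1$ there is a polynomial $\phi_j$ of degree less than $j$ with*
$$[\phi_j]\le e^\Omega,\qquad|\phi(x)-\phi_j(x)|\le(\Omega^2x/j^2)^j\quad(x\ge0).$$

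*Proof.* Put $w=(\beta-\alpha)/2$ and $\mathrm{sinc}\,z=\sin(z)/z$. Consider the probability density proportional to $\mathrm{sinc}(4y/w)^{2l}$. Since $\mathrm{sinc}\,z\ge1/2$ on $[-1,1]$ and $|\mathrm{sinc}\,z|\le1/|z|$, its mass outside $[-w,w]$ is at most $4^{1-l}$. Choose an integer $l=O(\log(1/\gamma))$ for which this is at most $\gamma$.

Let $g$ be the convolution of this density with the indicator of $\{|y|>(\alpha+\beta)/2\}$. Then $g$ is even, takes values in $[0,1]$, and has Fourier support in $[-\omega,\omega]$, where $\omega=8l/w$. Bernstein's inequality gives $|g^{(i)}|\le\omega^i$ on $\mathbb R$.

Set $\phi(x)=g(\sqrt x)$. Define $\phi_j$ so that $\phi_j(y^2)$ is the Taylor polynomial of $g$ at zero of degree $2j-1$. Its coefficient norm is at most $e^\omega$, and the remainder is at most $(\omega y)^{2j}/(2j)!\le(2\omega y/j)^{2j}$. Take $\Omega=2\omega$. □

*Proof of Theorem 3(c).* Let $\tau=\mathrm{OPT}_\delta$ and $\Lambda=\lambda/(\eta\theta^2)$. We use only two facts about $\tau$, namely (6) and the lower bound in (a). The latter gives $\sigma\le\mu\le C\theta^{-2}\tau$ and $\tau\ge c/\sqrt n$.

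Apply Lemma 9 twice:

- with $(\alpha,\beta,\gamma)=(1+\eta/2,\ 1+\eta,\ 1/(8d))$, obtaining $\phi$ and $\Omega_1\le C\lambda/\eta$;
- with $(\alpha,\beta,\gamma)=(1/4,\ 3/4,\ \delta/8)$, obtaining $\psi$ and $\Omega_2\le C\lambda$.

For large absolute constants $C_1,C_2$, set $i=\lceil C_1\Lambda^2\rceil$ and $j=\lceil C_2\Lambda^2i\rceil$. Define
$$M=YY^{\mathrm T}/\tau^2,\qquad\mathcal N=\|\phi_j(M)\|_F^2,\qquad\xi=\sqrt d\,\Big(\frac{\Omega_1\|Y\|}{j\tau}\Big)^{2j}.$$
Then $\mathcal N$ is a nonnegative polynomial in $(W,Q)$, and $\big|\sqrt{\mathcal N}-\|\phi(M)\|_F\big|\le\xi$.

*The count detects a large error.* If $\|Y\|\le\max(\tau,C\mu)$, with $C$ as in (12), then $\xi\le\sqrt d\,4^{-j}\le1/8$. Consequently
$$\|Y\|\le\tau\ \Rightarrow\ \sqrt{\mathcal N}\le\tfrac14,\qquad\quad(1+\eta)\tau<\|Y\|\le C\mu\ \Rightarrow\ \sqrt{\mathcal N}\ge\tfrac34.\tag{13}$$

*The count has small moments under $H$.* By (6), Lemma 8 applies to $\mathcal Y=\{\|Y\|\le\tau\}$. It gives $\|D1_{\mathcal G}\|_{L^q}\le C\theta^{-2}\tau\sqrt q$, where $D^2=\sum_l(\sigma_l(Y)-\tau)_+^2$. At most $(2D/(\eta\tau))^2$ singular values exceed $(1+\eta/2)\tau$, so
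$$\|\phi(M)\|_F\le1/8+2D/(\eta\tau).$$
Also $\|Y\|\le\tau+D$. Taking $q=4ij$ and $C_2$ large, we get
$$\|\xi1_{\mathcal G}\|_{L^{2i}}\le\sqrt d\,\big(C\Lambda\sqrt{i/j}\big)^{2j}\le1 .$$
Together these bounds give $\|\sqrt{\mathcal N}1_{\mathcal G}\|_{L^{2i}}\le C\sqrt i/(\eta\theta^2)$, with $C$ independent of $C_1$ and $C_2$. For large $C_1$, the polynomial $h=(\Omega_2^2\mathcal N/i^2)^i$ therefore satisfies
$$\mathbb E_H(h1_{\mathcal G})\le(C\Lambda^2/i)^i\le e^{-i}\le\delta/16.\tag{14}$$

*Transfer.* Let $f=\psi_i(\mathcal N)+h$. By Lemma 9, $\psi(\mathcal N)\le f\le\psi(\mathcal N)+2h$. From (6), (13) and (14),
$$\mathbb E_H(f1_{\mathcal G})\le2\delta+\delta/8+\delta/8 .$$
The entries of $M$ have degree 4 and coefficient norm at most $n^C$. Since $\Omega_1\le j$ and $\Omega_2\le i$, the polynomial $f$ has degree at most $8ij$ and $[f]\le n^{Cij}$. Now $ij=O(\Lambda^6)$, so for $s\ge C\Lambda^6$ the error in Lemma 7 is at most $\delta/8$. The indicator of $\{\sqrt{\mathcal N}\ge3/4\}$ is at most $f+\delta/8$. Hence
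$$\Pr\big[S\in\mathcal G,\ \sqrt{\mathcal N}\ge3/4\big]\le2\delta+\delta/2 .$$
By (12) and (13), the total failure probability is at most $2\delta+\delta/2+\delta/4<3\delta$. □

*Proof of Corollary 4.* Take $m=\lceil C(d+(k+\log(1/\delta))/\epsilon^2)\rceil$. If $m>n/2$, use the identity matrix. Otherwise (2) holds and $\theta\ge1/2$. For $L=I$, the quantity $\Phi$ is at most $2\sqrt k+u$ times the square root in (4). So Theorem 3(b) gives (4) at the first stated cost.

Suppose $d'\le d$. First apply an SRHT with $\tilde O(d/\epsilon^2)$ rows, at a cost of $O(n\log n)$ per column. With probability $1-\delta/2$, it preserves all squared norms in the range of $[A,B]$ within a factor $1\pm\epsilon/4$ (Tropp, 2011). By (5), it then changes the solution by at most $(\epsilon/3)\|A^\dagger\|\|R\|$. It increases both norms of the pseudoinverse by a factor of at most $\sqrt{4/3}$, and both norms of the residual by at most $\sqrt{5/4}$. Apply the first part to the reduced problem with parameters $\epsilon/2$ and $\delta/2$, and add the two errors. □

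## 3 Automatic Differentiation (AD)

We now let $A$ vary as well. We study the method that Liao et al. call "sketch and differentiate", in which AD is applied to $y_S=\mathrm{LLS}(SA,Sb)$ with $S$ held fixed. Assumption (2) remains in force.

### 3.1 Notation

Dots denote forward perturbations and bars denote reverse sensitivities. We fix $\dot A,\dot b,\bar y$ independently of the sketch. As in Liao et al., the exact and sketched solvers receive the same $\bar y$. The two modes are adjoint, so one scalar describes both errors:
$$e_S=\bar y^{\mathrm T}(\dot y_S-\dot y)=\langle\bar A_S-\bar A,\dot A\rangle+\langle\bar b_S-\bar b,\dot b\rangle.\tag{15}$$
We use the coordinates
$$v=T^{-\mathrm T}\bar y,\qquad r=U_\perp^{\mathrm T}b,\qquad w=U_\perp^{\mathrm T}(\dot b-\dot Ay),\qquad\dot AT^{-1}=UN_0+U_\perp N,$$
and we put $F=vw^{\mathrm T}-N_0^{\mathrm T}vr^{\mathrm T}$.

### 3.2 AD for Regression

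**Lemma 10.** *Suppose $SU$ has full column rank, and let $\Xi=U_\perp^{\mathrm T}W(U_\perp-UZ)$. Then*
$$e_S=\langle Z,F\rangle-v^{\mathrm T}ZNZr+v^{\mathrm T}QN^{\mathrm T}\Xi r-r^{\mathrm T}Nv.\tag{16}$$

*Proof.* Differentiating the sketched normal equations gives
$$A^{\mathrm T}WA\,\dot y_S=A^{\mathrm T}W(\dot b-\dot Ay_S)+\dot A^{\mathrm T}W(b-Ay_S).$$
We have $T(y_S-y)=Zr$, $\ b-Ay_S=(U_\perp-UZ)r$, and $U^{\mathrm T}W(U_\perp-UZ)=0$. Substituting,
$$T\dot y_S=U^{\mathrm T}(\dot b-\dot Ay)+Zw-N_0Zr-ZNZr+QN^{\mathrm T}\Xi r .$$
The case $W=I$ reads $T\dot y=U^{\mathrm T}(\dot b-\dot Ay)+N^{\mathrm T}r$. Subtract and multiply by $v^{\mathrm T}$. □

## 4 Forward Mode AD

**Lemma 11.** *Let $\nu=m-d$. For a Gaussian sketch, $e_G$ has mean zero and variance*
$$V=\frac{\|F\|_F^2}{\nu-1}+\frac{(\nu^2-\nu+2)\big(\|Nv\|^2\|r\|^2+\|v\|^2\|N^{\mathrm T}r\|^2\big)}{\nu(\nu-1)(\nu-3)}+\frac{2(\nu+1)(r^{\mathrm T}Nv)^2+2\|v\|^2\|N\|_F^2\|r\|^2}{\nu(\nu-3)}.$$

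*Proof.* Condition on $GU$, and split $GU_\perp$ along the range of $GU$ and its complement. This shows that $Z=Q^{1/2}\Gamma$ with $\Gamma$ standard Gaussian, that $\Xi$ is Wishart with $\nu$ degrees of freedom, and that $Q,\Gamma,\Xi$ are independent.

Put $\zeta=r^{\mathrm T}NQv$. Given $Q$, the first three terms of (16) are uncorrelated, with means $0$, $-\zeta$ and $\nu\zeta$. By the Gaussian fourth moment formula, their variances are
$$\|Q^{1/2}F\|_F^2,\qquad\|r\|^2(v^{\mathrm T}Qv)\,\mathrm{tr}(NQN^{\mathrm T})+\zeta^2,\qquad\nu\big(\|r\|^2\|NQv\|^2+\zeta^2\big).$$

Let $\kappa=\nu(\nu-1)(\nu-3)$. The inverse Wishart moments (von Rosen, 1988) are
$$\mathbb EQ=I/(\nu-1),\qquad\kappa\,\mathbb EQ_{ij}Q_{kl}=(\nu-2)I_{ij}I_{kl}+I_{ik}I_{jl}+I_{il}I_{jk}.$$
The first gives $\mathbb Ee_G=0$. The second gives
$$\begin{aligned}\kappa\,\mathbb E\big[(v^{\mathrm T}Qv)\,\mathrm{tr}(NQN^{\mathrm T})\big]&=(\nu-2)\|v\|^2\|N\|_F^2+2\|Nv\|^2,\\ \kappa\,\mathbb E\|NQv\|^2&=\|v\|^2\|N\|_F^2+(\nu-1)\|Nv\|^2,\\ \kappa\,\mathbb E\zeta^2&=\|v\|^2\|N^{\mathrm T}r\|^2+(\nu-1)(r^{\mathrm T}Nv)^2 .\end{aligned}$$
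The variance of the conditional mean is $(\nu-1)^2\mathbb E\zeta^2-(r^{\mathrm T}Nv)^2$. Adding the three expected conditional variances gives $V$. □

**Lemma 12.** *Let $V_*=\mathbb Ee_H^2$. For every random $m\times n$ matrix $S'$ of rank $m$, and an independent uniform $O\in O(n)$, we have $\mathbb Ee_{S'O}^2\ge V_*$. In particular $V_*\le V$. The rotation sketch of order $s\ge C\lambda$ satisfies*
$$\mathbb E(e_S^21_{\mathcal G})\le V_*+\delta V.$$

Applying $S'O$ is the same as applying $S'$ to rotated data. So no full-rank oblivious sketch has mean squared error below $V_*$ on all rotations of the input.

*Proof.* As in Lemma 5, write $S'O=\Sigma H$, where $\Sigma$ is now invertible and is independent of $H$. This has the law of $\Sigma O'H$, for an independent uniform $O'\in O(m)$.

Fix $\Sigma$ and $H$, and let $\Pi$ project onto the range of $HA$. Replacing $O'$ by $O'(2\Pi-I)$ changes the sign of $y_{\Sigma O'H}-y_H$. Hence $\mathbb E_{O'}\,y_{\Sigma O'H}=y_H$ at every $(A,b)$ for which $HA$ has full column rank. The integrand is smooth and $O(m)$ is compact, so we may differentiate under the expectation. This gives $\mathbb E_{O'}\,e_{\Sigma O'H}=e_H$, and Jensen's inequality proves the first claim.

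By (16), $e_S$ is a polynomial of degree at most 4 in $(W,Q)$. Its coefficient norm is at most $n^C(\|F\|_F+\|v\|\|N\|_F\|r\|)$, which by Lemma 11 is at most $n^{C+2}\sqrt V$. Apply Lemma 7 to its square. □

Suppose $m\ge2d$. Sum over an orthonormal basis of vectors $\bar y$, and use $\|N_0\|,\|N\|\le\|\dot AA^\dagger\|$ and $\|N\|_F^2\le d\|N\|^2$. This gives the forward mode bound
$$\mathbb E\big(\|\dot y_S-\dot y\|^21_{\mathcal G}\big)\le\frac{C\|A^\dagger\|_F^2}m\Big(\|\dot b-\dot Ay\|^2+\|\dot AA^\dagger\|^2\|b-Ay\|^2\Big).$$
As in Corollary 4, the accuracy is governed by $\|A^\dagger\|_F^2$ rather than by $d/\sigma_{\min}(A)^2$.

## 5 Reverse Mode AD

Lemma 7 of Liao et al. bounds $\|\bar b_S-\bar b\|$ in terms of $\|I-S^{\mathrm T}S\|$, which has order $n/m$ for the SRHT. For $m\ge2d$, the optimal relative error has order $\sqrt{n/m}$.

**Lemma 13.** *With $S'$, $O$ and $S$ as in Lemma 12,*
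$$\mathbb E\|\bar b_{S'O}-\bar b\|^2\ge\frac{n-m}{m-d-1}\|\bar b\|^2,\qquad\mathbb E\big(\|\bar b_S-\bar b\|^21_{\mathcal G}\big)\le(1+2\delta)\,\frac{n-m}{m-d-1}\|\bar b\|^2 .$$

*Proof.* We have $\bar b=Uv$ and $\bar b_S-\bar b=U_\perp Z^{\mathrm T}v$. Consider the Haar sketch. By (7) and the representation of $HU$ in Lemma 6, $\mathrm{tr}\,ZZ^{\mathrm T}$ has the law of $\mathrm{tr}\big((G_1^{\mathrm T}G_1)^{-1}G_2^{\mathrm T}G_2\big)$. Here $G_1$ and $G_2$ are independent Gaussian matrices of sizes $m\times d$ and $(n-m)\times d$. By invariance, $\mathbb E_HZZ^{\mathrm T}=\frac{n-m}{m-d-1}I$.

Now sum Lemma 12 over an orthonormal basis of vectors $\dot b$, with $\dot A=0$. The values $V_*$ sum to $\frac{n-m}{m-d-1}\|v\|^2$. The values $V$ sum to $\frac{n-d}{m-d-1}\|v\|^2$, which is at most twice as large. □

The full sensitivity $\bar b_S$ is therefore inaccurate for every full-rank oblivious sketch with $m\ll n$. The gradient with respect to a fixed upstream parameter behaves much better. By (15) its error is a single variable $e_S$, and the mean square of this error on $\mathcal G$ is at most $(1+\delta)V$, with no dependence on $n$.

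## 6 Related Work

The closest earlier optimality result is due to Epperly and Webber (2026). They compute the expected squared Frobenius residual of the Haar sketch, which amounts to the formula for $\mathbb E_HZZ^{\mathrm T}$ used above, and they prove that this sketch is minimax for sketch-and-solve in that loss. They also observe experimentally that a sketch made of random plane rotations performs equally well. Theorem 3 treats the weighted operator norm, allows arbitrary decoders, and proves the guarantee for a fast sketch. Lower bounds for general decoders in squared error were given by Pilanci and Wainwright (2016) and, for Gaussian sketches, by Sridhar et al. (2020).

Price et al. (2017) and Song et al. (2023) study a fixed linear functional of the sketched solution with one right-hand side. They state $\ell_\infty$ guarantees for the SRHT with $d^{1+o(1)}/\epsilon^2$ and $O(\epsilon^{-2}d\log^3(n/\delta))$ rows, respectively. Niu et al. (2026) analyze the bias and variance of subsampled regression. These works do not give operator norm bounds in terms of the two stable ranks.

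The Gaussian upper bound in Theorem 3(a) is a standard conditioning argument, as in Halko et al. (2011). It follows that the row count of Corollary 4 can also be reached by applying a dense Gaussian matrix after a fast embedding. With ordinary multiplication, that route adds a cost of order $md/\epsilon^2$ per column, which our construction avoids.

Ailon and Chazelle (2009) proposed Kac's walk for dimension reduction, and Jain et al. (2022) analyzed it. Pillai et al. (2026) prove that low-degree polynomials cannot distinguish a short Kac walk from a Haar matrix. Inequality (9) is a statement of that kind, obtained by the usual passage from a spectral gap to an approximate design (see Brandão et al., 2016), and we do not claim it as new. Smoothing an indicator to a band-limited function and then using Taylor's theorem, as in Lemma 9, is the mollification method used by Diakonikolas et al. (2010).

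## 7 Discussion and Future Work

One fast oblivious sketch, followed by an ordinary least squares solve, attains the optimal operator norm error up to a factor $1+\eta$ for every design spectrum and every residual spectrum. It needs $O(d)$ rows to preserve the column space of $A$. The additional rows needed for accuracy depend only on the stable ranks of $A^\dagger$ and $R$ and on the confidence level.

Our results are theoretical and assume exact arithmetic. The constants are large, and Theorem 3(c) uses far more rotations than the roughly $4n\log n$ in the experiments of Epperly and Webber. It is open whether $O(n\log n)$ rotations suffice for part (c), and whether the dependence of the running time on $1/\theta$ can be removed when $m$ is very close to $d$. We have also not determined the optimal error for the "differentiate and sketch" method of Liao et al. That method reads the unsketched data, so our lower bounds do not apply to it.
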